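# Optimal Subgroup Identification for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model may fit well on one axis-aligned box $R^*$ of the feature space and poorly elsewhere. Izzo, Liu and Zou (2023) proved that their method DDGroup recovers such a box asymptotically. Their theorem needs a fixed dimension, Gaussian responses, a large ratio between the noise levels outside and inside the box, and growth speeds that depend on $R^*$. We remove all four conditions. For any noise gap $\gamma>0$, our algorithm returns two boxes that satisfy $\check R\subseteq R^*\subseteq\hat R$ with probability $1-\delta$ and differ in volume by $O(d\log(d/\delta)/(\gamma^2n))$. We show that this rate is minimax optimal. When the box volume, the gap and the density bounds are fixed, the required sample size and the runtime are polynomial in $d$. In general they are quasi-polynomial, which we show to be necessary for statistical query algorithms.

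## 1 Introduction

Regression coefficients are a standard summary of a clinical study, but they describe only those patients for whom the regression is adequate. For instance, the response to a drug may be nearly linear in the dose when age and kidney function lie in certain ranges, and erratic otherwise. An analyst would like to report those ranges and say how precisely they are known. The difficulty is that the ranges are needed to fit the model, while the model is needed to find the ranges.

Izzo et al. (2023) formalized this problem and proposed DDGroup, which fits a model to a core group of neighbors and grows a box until its faces meet large residuals. Their main theorem states that there exist growth speeds for which the output $\hat R$ contains $R^*$ with probability tending to one and $\operatorname{vol}(\hat R\setminus R^*)\to0$. In the proof, the speeds are the distances from the core to the unknown faces of $R^*$. The noise standard deviation must be larger outside $R^*$ by an absolute factor, taken to be 50. The theorem states no rate, although its proof bounds the overshoot of each face by $n^{-1/2}$. The dimension is constant, and the runtime bound in the regime of the theorem is $O(n^2\log n)$.

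### 1.1 Our Contributions

We give a new algorithm, CalGroup, with a finite-sample guarantee (Theorem 4.3). It uses no information about the location of $R^*$, works for every positive noise gap, and needs no moment assumption on the responses outside $R^*$. It returns an inner box as well as an outer one, and its cost is quasi-polynomial in all parameters, including the dimension.

In the setting of Izzo et al., any noise ratio above one gives error arbitrarily close to order $1/n$ in time $O(n\log n)$, without knowledge of any model constant (Corollary 4.4). We also prove matching lower bounds on the error (Theorem 4.5) and on the statistical query complexity (Theorem 4.6).

### 1.2 Related Work

The closest result is the theorem of Izzo et al. described above. Izzo and Melvin (2025) adapt it to the Cox model, keeping the speed parameters and a large effect size. Other theory for subgroup selection has different targets, such as superlevel sets of the regression function (Reeve et al., 2023) or regions of maximal divergence at the population level (Yang et al., 2026).

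Conditional linear regression (Juba, 2017; Calderon et al., 2020) searches for a DNF of bounded width over given Boolean attributes. Our box may constrain all $d$ coordinates at unknown real thresholds. List-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020) returns candidate coefficients but no region, and its runtime exponent is polynomial in the inverse inlier fraction. Our list pruning is the usual overlap argument from list decoding.

We use several known ideas, and include proofs of the versions we need.

- Our basic subroutine is the boosting procedure for multicalibration (Hébert-Johnson et al., 2018). Globus-Harris et al. (2023) developed its use in regression, and Gopalan et al. (2023) showed that calibrated multiaccuracy gives agnostic learning.
- We implement it by low-degree approximation, as in Kalai et al. (2008).
- The volume penalty comes from excess mass estimation (Polonik, 1995).
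- The last step is a cumulative sum scan. The $1/n$ rate for a single change point is classical (Korostelev and Tsybakov, 1993).
- Chen et al. (2020) give quasi-polynomial upper and statistical query lower bounds for Boolean conjunctions with Massart noise under the uniform distribution. Theorem 4.6 is an analogue of their lower bound in which the response law is constant on the target.

The main new step is the recovery of the unknown regression function. A box is closed under exchanging coordinates between two of its points. This lets us read the slopes off a calibrated predictor before anything is known about the box.

## 2 Problem Setup

We observe $n$ pairs $(x_i,y_i)\in[0,1]^d\times\mathbb R$. On an unknown box $R^*=\prod_jI_j$, with $I_j=[a_j,b_j]$, the response is an unknown affine function $\ell^*$ plus noise of unknown scale $s$. Elsewhere the response is more dispersed. The goal is to recover $R^*$.

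The algorithm receives a confidence level $\delta\in(0,1/2]$, density bounds $c_f\le1\le C_f$, a lower bound $v$ on $\operatorname{vol}(R^*)$, a gap $\gamma\in(0,1/40]$, and an integer $L\ge1$ bounding the logarithm of the scale. Section 4 makes these precise. We set
$$K=\lceil\max\{100,\ C_f,\ 1/c_f,\ 1/v,\ 1/\gamma\}\rceil .$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2([0,1]^d)$, $|\cdot|$ for the Euclidean norm, and $x_0$ for the center of the cube. An affine $g$ with slope $\beta$ has $\|g\|^2=g(x_0)^2+|\beta|^2/12$. The subscript $-j$ deletes coordinate $j$, and $\operatorname{clip}$ is projection onto $[-1,1]$.

## 3 Algorithmic Framework

Like DDGroup, CalGroup has three phases.

- **Phase 1:** Build a list of affine functions, one of which is close to $\ell^*$.
- **Phase 2:** Select a function and a residual threshold, and compute a pilot box.
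- **Phase 3:** Locate each face by a one-dimensional scan.

We use the following constants, which we have not optimized:
$$\kappa=K^{-50},\quad H=(K/\kappa)^4,\quad \eta=H^{-4},\quad\theta=K^{-7},\quad\tau=K^{-32},\quad\alpha=c_f\gamma/8,$$
$$M=(dK^2/\eta)^2,\qquad D=\min\{d,\lceil\log_2(K^{22}/\eta)\rceil\},\qquad \xi=\eta(dM)^{-D}/16 .$$

Phases 1 and 2 access the data only through *statistical queries*. A query is a $[-1,1]$-valued function of one observation and of auxiliary independent uniform variables. Its answer is its expectation up to error $\xi$. We answer each query by an average over a fresh batch from the first half of the sample.

Cut $[0,1]$ into $M$ equal *grid intervals*. Let $\mathcal V$ be the span of the functions that are constant on grid cells and depend on at most $D$ coordinates. Take an orthonormal basis of the univariate step functions that contains the constant $1$. Its tensor products with at most $D$ nonconstant factors form an orthonormal basis $\mathcal E$ of $\mathcal V$. There are at most $(dM)^D$ of them, and each is bounded by $M^{D/2}$.

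**Algorithm 1: Calibrate.** The input is query access to a random pair $(x,w)$ with $|w|\le1$.

1. Set $h=0$.
2. For each multiplier $m\in\{1,\ h,\ \mathbf 1\{h>0\}\}$ and each $e\in\mathcal E$, estimate $\mathbb E[(w-h(x))m(x)e(x)]$ by a query rescaled by $2M^{D/2}$. Let $\hat F_m\in\mathcal V$ have these estimates as its coefficients.
3. If some $\|\hat F_m\|>\eta/2$, set $h\leftarrow\operatorname{clip}\big(h+\frac{\eta}{4K}\,m\,\hat F_m/\|\hat F_m\|\big)$ and go to step 2. Otherwise return $h$.

**Phase 1.** The next routine improves an approximation $\ell$ whose error is at most $\rho$.

**Algorithm 2: Refine$(\ell,\rho)$.** Run Calibrate with $w=\operatorname{clip}\big((y-\ell(x))/(H\rho)\big)$ to obtain $h$. Then perform $\lceil2K^2\log((8L+8)/\delta)\rceil$ independent trials of the following steps.

1. Draw $p,p'$ uniformly from the cube and put $r=(p-p')/2$. For $\zeta\in\{\pm1\}^d$, define $p^\zeta$ by $p^\zeta_j=(p_j+p'_j)/2+\zeta_jr_j$.
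2. Let $\hat\Gamma$ be the average of $h(p^\zeta)\zeta$ over $dH^4$ independent uniform sign vectors $\zeta$.
3. Put $\hat\beta_j=\hat\Gamma_j/r_j$ if $|r_j|\ge H^{-1/2}$, and $\hat\beta_j=0$ otherwise.
4. Output $\ell(x)+\rho\big(\iota+H\hat\beta^\top(x-x_0)\big)$ for every $\iota\in\kappa\mathbb Z\cap[-1,1]$.

Start with $\mathcal C=\{0\}$ and $\mathcal L=\emptyset$. For $\rho=2^{L+1}/\theta,\ 2^L/\theta,\dots,2^{-L}/\theta$, perform the following round.

1. Run Refine$(\ell,\rho)$ for every $\ell\in\mathcal C$, and add all outputs to $\mathcal L$.
2. Among these outputs, keep each $\ell'$ whose estimated $\mathbb P(|y-\ell'(x)|\le\theta\rho)$ is at least $1/(5K^2)$.
3. Replace $\mathcal C$ by a maximal subset of the kept functions whose pairwise distances exceed $\rho/4$.

**Phase 2.** For each $\ell\in\mathcal L$ and each threshold $t=2^{-L}(1+\tau)^i\le2^{L+1}$, $i=0,1,\dots$, define the mark
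$$z=\mathbf 1\{|y-\ell(x)|\le t\}-\tfrac12+\tfrac\gamma2 .$$
Run Calibrate on the equal mixture of $(x,z)$ and $(x',-\alpha)$, where $x'$ is uniform on the cube, and set $G=\{h>0\}$. Accept $(\ell,t)$ if the estimated values satisfy
$$\mathbb P(x\in G)\ge\frac1{2K^2},\qquad \mathbb E\big[(\mathbf 1\{|y-\ell(x)|\le t\}-\tfrac12)\mathbf 1_G(x)\big]\ge-\tau .$$
Select an accepted pair with the smallest $t$, together with its $z$ and $G$.

Put $W_j(x_{-j})=\int_0^1\mathbf 1_G(x)\,dx_j$. For each $j$ and each grid interval $J$, estimate
$$\Psi_j(J)=\mathbb E\big[zW_j(x_{-j})\mathbf 1_J(x_j)-\alpha W_j(x'_{-j})\mathbf 1_J(x'_j)\big].$$
This is a single query, with an auxiliary uniform variable in place of the integral. The $j$th side of the *pilot box* $B$ is the smallest interval containing every $J$ whose estimate is positive.

**Phase 3.** Take a Poisson$(n/4)$ number of observations from the second half of the sample. Let $V_j=\operatorname{vol}(B_{-j})$, which is $1$ if $d=1$. For an interval $J$, define
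$$S_j(J)=\sum_iz_i\mathbf 1\{x_{i,-j}\in B_{-j},\ x_{ij}\in J\}-\tfrac n4\alpha V_j|J| .$$
Let $c_j$ be the midpoint of $B_j$. Choose $\hat a_j\in[0,c_j]$ to maximize $S_j([\hat a_j,c_j])$ and $\hat b_j\in[c_j,1]$ to maximize $S_j([c_j,\hat b_j])$. Return
$$\check R=\prod_j[\hat a_j+\varrho_j,\hat b_j-\varrho_j],\qquad\hat R=\prod_j[\hat a_j-\varrho_j,\hat b_j+\varrho_j],\qquad\varrho_j=\frac{768\log(16d/\delta)}{nc_f\gamma^2V_j}.$$

If a step is undefined, or a loop or list exceeds the bound proved for it below, the algorithm stops with an arbitrary output.

**Runtime.** We count arithmetic operations on reals. For a large universal constant $C$, let
$$N=(dK)^{C\min\{d,\log K\}}\,\big(L+\log(1/\delta)\big)^C .$$
The appendix shows that Calibrate makes at most $16K/\eta^2$ updates and that $|\mathcal C|<16K^2$. We evaluate $h$ at a point by replaying its updates at that point. Phases 1 and 2 therefore make at most $Q=(dK)^{O(D)}(L+\log(1/\delta))^{O(1)}$ queries. With batches of size $\lceil2\xi^{-2}\log(8Q/\delta)\rceil$, they use at most $N/2$ observations and $N$ operations. Phase 3 sorts once per coordinate, since each maximum is attained at $c_j$ or at a data point. The total time is $N+O(dn\log n)$.

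## 4 Theoretical Guarantees

The proofs are in Appendix A. Our assumptions are as follows.

1. The observations are i.i.d., and $x$ has a density $f\le C_f$ on $[0,1]^d$.
2. We have $\operatorname{vol}(R^*)\ge v$, and $f\ge c_f$ on $R^*$. The density may vanish elsewhere.
3. Given $x\in R^*$, we have $y=\ell^*(x)+s\varepsilon$. The law of $\varepsilon$ is unknown, does not depend on $x$, and has a symmetric density bounded by $1/2$. For all $u>0$,
$$\mathbb P(|\varepsilon|\le1)=\frac12,\qquad\mathbb P(|\varepsilon|>u)\le\frac1u,\qquad\mathbb P(|\varepsilon+u|\le1)\le\frac12-\frac{\min(u^2,1)}{50}.$$
4. For $x\notin R^*$ and every $a\in\mathbb R$, we have $\mathbb P(|y-a|\le(1+\gamma)s\mid x)\le\frac12-\gamma$.
5. We have $\|\ell^*\|\le2^L$ and $2^{-L}\le s\le2^L$.

Thus $s$ is the median absolute error on $R^*$. The model of Izzo et al. has Gaussian responses, with variance $\sigma^2$ inside $R^*$ and at least $\sigma_0^2$ outside. It satisfies Assumptions 3 and 4 for every $\sigma_0>\sigma$, with $\gamma=\min\{1/40,(1-\sigma/\sigma_0)/4\}$ (Lemma A.7).

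The first two lemmas suppose that every query is answered within $\xi$.

**Lemma 4.1.** *With probability at least $1-\delta/4$, some $\ell\in\mathcal L$ has $\|\ell-\ell^*\|\le K^{-40}s$.*

Call a pair $(\ell,t)$ *$\lambda$-good* if
$$\|\ell-\ell^*\|\le\lambda s,\qquad t\le(1+\gamma)s,\qquad\mathbb P(|\varepsilon|\le t/s)\ge\tfrac12-\tfrac\gamma{10}.$$

**Lemma 4.2.** *On the event of Lemma 4.1, the selected pair is $K^{-10}$-good, and each endpoint of each side of $B$ is within $1/M$ of the corresponding endpoint for $R^*$.*

Adding the analysis of Phase 3 gives our main result.

**Theorem 4.3.** *Under Assumptions 1–5, if $n\ge N$, then CalGroup runs in time $N+O(dn\log n)$ and, with probability at least $1-\delta$,*
$$\check R\subseteq R^*\subseteq\hat R\qquad\text{and}\qquad\operatorname{vol}(\hat R\setminus\check R)\le18432\,\frac{d\log(16d/\delta)}{c_f\gamma^2n}.$$

The quantity $N$ is polynomial in $d$ for fixed $K$, and polynomial in $K$ for fixed $d$. The inner box also permits inference after selection. Under Gaussian noise, a level-$a$ $t$-test for a coefficient of $\ell^*$, computed from held-out points in $\check R$, has size at most $a+\delta$.

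In the asymptotic setting of Izzo et al., the input parameters need not be known.

**Corollary 4.4.** *Fix $d$ and a distribution in which $x$ has a bounded density with bounded support, and the density is bounded away from zero on a box $R^*$ with nonempty interior. Suppose that $y\mid x\sim\mathcal N(x^\top\beta^*,\sigma^2)$ on $R^*$, and that elsewhere $y\mid x$ is Gaussian with variance at least $\sigma_0^2>\sigma^2>0$. Let $A_n\to\infty$ arbitrarily slowly. An algorithm given only the data and $A_n$ returns, in time $O(n\log n)$, boxes that satisfy $\check R\subseteq R^*\subseteq\hat R$ and $\operatorname{vol}(\hat R\setminus\check R)\le A_n/n$ with probability tending to one.*

The condition $\sigma_0>\sigma$ is sharp, because a globally linear model with constant variance would otherwise be compatible with every box.

The rate in Theorem 4.3 is also sharp, jointly in $n,d,\delta,\gamma$ and $c_f$. This holds even if only an outer set is required.

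**Theorem 4.5.** *Let $\delta\le10^{-3}$, $v\le1/2$, $C_f\ge2$ and $n\ge d^2\log^2(d/\delta)/(c_f\gamma^4)$. For every set-valued estimator $\hat R$, there is a model with Gaussian responses satisfying Assumptions 1–5 under which*
$$\mathbb P\Big(R^*\subseteq\hat R\ \text{ and }\ \operatorname{vol}(\hat R\setminus R^*)\le10^{-5}\,\frac{d\log(d/\delta)}{c_f\gamma^2n}\Big)<1-\delta .$$

Finally, statistical query algorithms cannot avoid the logarithm in the exponent of $N$.

**Theorem 4.6.** *Let $8\le k\le d/2$, $v=2^{-k}$, $c_f=C_f=L=1$ and $\gamma=1/40$. Suppose that an algorithm makes $q$ queries of tolerance $\xi'$ and, for every model satisfying Assumptions 1–5, returns a set $R$ with $\operatorname{vol}(R\triangle R^*)<v/2$ with probability at least $2/3$. Then*
$$q/\xi'^2\ge\tfrac12\binom d{\lceil k/4\rceil}.$$

Here $K=2^k$, and the pilot box solves this task using queries alone. For $K\le d$, the optimal value of $q/\xi'^2$ is therefore $d^{\Theta(\log K)}$.

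## 5 Discussion

A box on which a linear model has the least noise can be recovered at the minimax rate, for any noise gap and without oracle information. The expensive part of the computation uses a subsample whose size does not depend on $n$. The remaining data need only be sorted.

### 5.1 Limitations & Future Work

Our results are theoretical. The constant in the exponent of $N$ is very large, and we make no claim about practical performance. Optimality of the error is established only for $n\ge N$. The exact rate uses $c_f$ and $\gamma$ as inputs, and Corollary 4.4 pays a slowly growing factor to avoid this. Polynomial dependence on $d$ requires $K$ to stay bounded, which excludes many correlated designs. The instances in Theorem 4.6 use Gaussian scale mixtures outside $R^*$, so a faster algorithm for exactly Gaussian responses is not ruled out.

## A Omitted Proofs

We repeatedly use $K\ge100$, $f\le K$, $|I_j|\ge1/K$ and $\mathbb P(x\in R^*)\ge K^{-2}$. Until the proof of Theorem 4.3, every query is answered within $\xi$.

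**Lemma A.1.** *Let $g$ be affine with $\|g\|=1$. Then:*

*(a) $\int g^4\le3$.*

*(b) $\int|g(x)|\,dx_{-j}\le2$ for every value of $x_j$.*

*(c) $\operatorname{vol}\{|g|\le u\}\le4u$ for all $u>0$.*

*Proof.* For uniform $x$, write $g=g_0+Z$ with $g_0=g(x_0)$. Let $\varsigma^2=\mathbb EZ^2=1-g_0^2$.

(a) The variable $Z$ is a sum of independent centered uniform variables, so $\mathbb EZ^3=0$ and $\mathbb EZ^4\le3\varsigma^4$. Hence $\int g^4\le g_0^4+6g_0^2\varsigma^2+3\varsigma^4\le3$.

(b) By Cauchy–Schwarz, $(g_0+\beta_j(x_j-\frac12))^2\le4(g_0^2+\beta_j^2/12)$. Thus $\int g^2\,dx_{-j}\le4$.

(c) We may assume that $u\le1/4$ and $\varsigma>0$. The density of $Z$ is symmetric and log-concave. A log-concave density on $\mathbb R$ with variance $\varsigma^2$ is bounded by $1/\varsigma$ (Lovász and Vempala, 2007, Lemma 5.5), which settles the case $\varsigma\ge1/2$. Otherwise $|g_0|\ge3/4$, so the event forces $|Z|\ge1/2$. A symmetric unimodal density is at most $1$ there. ∎

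**Lemma A.2.** *If $R\subseteq[0,1]^d$ is a box of volume at least $1/K$ and $g$ is affine with $\|g\|\le1$, then $g\mathbf 1_R$ is within distance $\eta/(8K)$ of $\mathcal V$.*

*Proof.* Put $\phi=g\mathbf 1_R$. We first approximate $\phi$ by a sum $\phi'$ of functions of at most $D$ coordinates. If $D=d$, take $\phi'=\phi$.

Otherwise, let $Z(x)$ count the $j$ with $x_j\notin R_j$. Set $P=\sum_{i<D}(-1)^i\binom Zi$ and $\phi'=gP$. The Bonferroni inequalities give
$$|\mathbf 1_R-P|\le\binom ZD\le2^{-D}3^Z .$$
With $q_j=1-|R_j|$ we have $\sum_jq_j\le\log K$, so $\int81^Z=\prod_j(1+80q_j)\le K^{80}$. Hölder's inequality and Lemma A.1(a) now give $\|\phi-\phi'\|\le2^{1-D}K^{20}\le2\eta/K^2$.

Let $\mathcal A$ denote averaging over grid cells, which is an orthogonal projection. We have $\sup|g|\le2\sqrt d$, and on each cell $g$ is within $\sqrt{3d}/M$ of its central value. The cells cut by the boundary of $R$ have total volume at most $2d/M$. Therefore
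$$\|\phi-\mathcal A\phi\|\le\sqrt{3d}/M+2\sqrt d\sqrt{2d/M}\le5d/\sqrt M=5\eta/K^2 .$$
Finally, $\mathcal A\phi'\in\mathcal V$ and $\|\phi-\mathcal A\phi'\|\le7\eta/K^2\le\eta/(8K)$. ∎

**Lemma A.3.** *Suppose that $x$ has density at most $K$ and $|w|\le1$. Then Calibrate stops after at most $16K/\eta^2$ updates. For all $g,R$ as in Lemma A.2 and each $m\in\{1,h,\mathbf 1\{h>0\}\}$, its output satisfies*
$$\big|\mathbb E[(w-h)\,m\,g\,\mathbf 1_R]\big|\le\eta .$$

*Proof.* Let $F_m$ be the density of $x$ times $m(x)\,\mathbb E[w-h\mid x]$, so that $|F_m|\le2K$. Let $\Pi$ be the projection onto $\mathcal V$. Each coefficient is estimated within $2M^{D/2}\xi$, so
$$\|\hat F_m-\Pi F_m\|\le2(dM)^D\xi=\eta/8 .$$

At an update, $T=\hat F_m/\|\hat F_m\|$ satisfies $\langle F_m,T\rangle\ge\eta/4$ and $\mathbb E[m^2T^2]\le K$. Clipping does not increase $\mathbb E(w-h)^2$, so this quantity falls by at least
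$$2\cdot\frac\eta{4K}\cdot\frac\eta4-\Big(\frac\eta{4K}\Big)^2K=\frac{\eta^2}{16K}.$$
Its initial value is at most $1$, which bounds the number of updates.

At termination, $\|\Pi F_m\|\le5\eta/8$. Lemma A.2 then gives $|\langle F_m,g\mathbf 1_R\rangle|\le5\eta/8+2K\cdot\eta/(8K)\le\eta$. ∎

**Lemma A.4.** *Suppose that $\|\ell-\ell^*\|\le\rho$ and $s\le\rho$. With probability at least $1-\delta/(8L+8)$, Refine$(\ell,\rho)$ outputs some $\ell'$ with $\|\ell'-\ell^*\|\le\kappa\rho$.*

*Proof.* Let $g=(\ell^*-\ell)/(H\rho)$, with slope $\beta$. Then $\|g\|\le1/H$ and $|\beta|^2\le12/H^2$.

*Step 1: $h$ approximates $g$ on $R^*$.* On $R^*$ we have $\mathbb E[w\mid x]=\psi(g(x))$, where $\psi(u)=\mathbb E\operatorname{clip}(u+s\varepsilon/(H\rho))$. Symmetry gives $\psi(0)=0$. Also $0\le\psi'\le1$, and the tail bound gives $\psi'\ge1-2/H$ on $[-\frac12,\frac12]$. Hence $|\psi(u)-u|\le2|u|/H+2u^2$ for all $u$. By Lemma A.1(a), $\|\psi(g)-g\|\le6/H^2$.

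Lemma A.3, with the multipliers $1$ and $h$, gives $\mathbb E[(w-h)(g-h)\mathbf 1_{R^*}]\le2\eta$. It follows that
$$\int_{R^*}f(g-h)^2\le2\eta+\frac12\int_{R^*}f(\psi(g)-g)^2+\frac12\int_{R^*}f(g-h)^2 .$$
The left side is therefore at most $4\eta+36K/H^4\le40K/H^4$. Consequently, the uniform average of $(g-h)^2$ over $R^*$ is at most $40K^3/H^4$.

*Step 2: reading off the slope.* In one trial, condition on $p,p'\in R^*$, an event of probability at least $K^{-2}$. Each coordinate of $p^\zeta$ is $p_j$ or $p'_j$. Since $R^*$ is a product, $p^\zeta$ is uniform on $R^*$ for every fixed $\zeta$.

We have $\mathbb E_\zeta[g(p^\zeta)\zeta_j]=\beta_jr_j$. Bessel's inequality for the orthonormal functions $\zeta_j$ gives
$$\sum_j\big(\mathbb E_\zeta[h(p^\zeta)\zeta_j]-\beta_jr_j\big)^2\le\mathbb E_\zeta\big[(h-g)^2(p^\zeta)\big].$$
Sampling the signs adds total variance at most $H^{-4}$. By Step 1, $\mathbb E\sum_j(\hat\Gamma_j-\beta_jr_j)^2\le K^4/H^4$.

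Moreover, $\mathbb P(|r_j|<H^{-1/2})\le4H^{-1/2}/|I_j|\le4KH^{-1/2}$. Separating the retained and discarded coordinates, we obtain
$$H^2\,\mathbb E|\hat\beta-\beta|^2\le\frac{K^4}H+\frac{48K}{\sqrt H}=\kappa^4+\frac{48\kappa^2}K\le\frac{\kappa^2}2 .$$
By Markov's inequality, $H|\hat\beta-\beta|\le\kappa$ with conditional probability at least $1/2$. In that case the value of $\iota$ nearest to $Hg(x_0)$ gives $\|\ell'-\ell^*\|^2\le\rho^2(\kappa^2/4+\kappa^2/12)$.

Each trial thus succeeds with probability at least $1/(2K^2)$, and the trials are independent given $h$. The number of trials gives the stated probability. ∎

**Proof of Lemma 4.1.** We first bound the list size. For a kept function $\ell'$, the event $\{|y-\ell'(x)|\le\theta\rho\}$ has probability at least $1/(8K^2)$. Suppose that two kept functions are more than $\rho/4$ apart. On the intersection of their events they differ by at most $2\theta\rho$. By Lemma A.1(c), this intersection has probability at most $32K\theta$. The union of $16K^2$ such events would have probability at least
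$$2-\tfrac12(16K^2)^2\cdot32K^{-6}>1 .$$
Hence $|\mathcal C|<16K^2$ in every round.

Next we show by induction that each round with $\rho\ge s/\theta$ starts with some $\ell\in\mathcal C$ within $\rho$ of $\ell^*$. Assumption 5 gives this in the first round. In each round, apply Lemma A.4 to one such $\ell$ to obtain $\ell'$. There are $2L+2$ rounds, so the total failure probability is at most $\delta/4$. If $\rho/2\ge s/\theta$, then
$$\mathbb P(|y-\ell'(x)|\le\theta\rho)\ge\frac1{2K^2}-\mathbb P\Big(|\ell'-\ell^*|>\frac{\theta\rho}2\Big)\ge\frac1{2K^2}-\frac{2K\kappa}\theta\ge\frac1{4K^2}.$$
So $\ell'$ is kept. By maximality, the new $\mathcal C$ contains a function within $\rho/4+\kappa\rho\le\rho/2$ of $\ell^*$, which completes the induction.

Some round has $s/\theta\le\rho<2s/\theta$. Its output $\ell'$ belongs to $\mathcal L$ and has error at most $2\kappa s/\theta\le K^{-40}s$. ∎

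For a pair $(\ell,t)$, write $\Delta=(\ell^*-\ell)/s$ and $\mu(x)=\mathbb E[z\mid x]$. If the pair is good, the bound on the noise density and Assumption 4 give
$$\mu\ge0.4\gamma-|\Delta|\ \text{ on }R^*,\qquad\mu\le-\gamma/2\ \text{ off }R^*.\tag{1}$$

**Lemma A.5.** *If $(\ell,t)$ is $\lambda$-good and $\lambda\ge\eta$, then its set $G$ satisfies $\operatorname{vol}(G\triangle R^*)\le K^4\lambda$.*

*Proof.* Put $\omega=f\mu-\alpha$ and $\phi=\mathbf 1_{R^*}-\mathbf 1_G$. By (1), $\omega\ge\alpha-K|\Delta|$ on $R^*$ and $\omega\le-\alpha$ elsewhere. Thus
$$\langle\omega,\phi\rangle\ge\alpha\operatorname{vol}(G\triangle R^*)-K\lambda .$$
The mixture $(x,w)$ passed to Calibrate has feature density $(f+1)/2\le K$, and $\langle\omega,\phi\rangle=2\mathbb E[w\phi]$. Since $G=\{h>0\}$, we have $h\phi\le0$ pointwise. Apply Lemma A.3 once to $R^*$ with $m=1$, and once to the whole cube with $m=\mathbf 1_G$. This gives
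$$\langle\omega,\phi\rangle\le2\mathbb E[(w-h)\phi]\le4\eta .$$
As $1/\alpha\le8K^2$, the volume is at most $8K^2(4\eta+K\lambda)\le K^4\lambda$. ∎

**Lemma A.6.** *Let $(\ell,t)$ be $K^{-10}$-good. Suppose that $W(x_{-j})\in[0,1]$ has integral $V\ge1/(2K)$, of which at most $K^{-6}$ lies outside $R^*_{-j}$. Define the functions of $x_j$*
$$\bar f=\int Wf\,dx_{-j},\qquad\bar\mu=\int Wf\mu\,dx_{-j}.$$
*On $I_j$ we have $\bar f\ge\frac34c_fV$ and $\bar\mu\ge\gamma\bar f/3$. Off $I_j$ we have $\bar\mu\le-\gamma\bar f/2$.*

*Proof.* The last claim is immediate from (1). On $I_j$ we have $\bar f\ge c_f(V-K^{-6})\ge\frac34c_fV$.

Since $z\ge-1/2$, the inequality $\mu\ge0.4\gamma-|\Delta|-\mathbf 1\{x\notin R^*\}$ holds everywhere. By Lemma A.1(b),
$$\bar\mu\ge0.4\gamma\bar f-2K^{-9}-K^{-5}\quad\text{on }I_j .$$
The subtracted terms total at most $1/(40K^3)\le\gamma\bar f/15$. ∎

**Proof of Lemma 4.2.** For a pair $(\ell,t)$, put $\pi(x)=\mathbb P(|y-\ell(x)|\le t\mid x)-\frac12$.

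*Step 1: some pair with $t\le(1+\tau)s$ is accepted.* Take $\ell$ from Lemma 4.1 and a grid threshold $t\in[s,(1+\tau)s]$. This pair is $K^{-40}$-good, so Lemma A.5 gives $\mathbb P(x\in G\triangle R^*)\le K^{-35}$. Also $\pi\ge-|\Delta|$ on $R^*$. Hence
$$\mathbb P(x\in G)\ge K^{-2}-K^{-35},\qquad\mathbb E[\pi\mathbf 1_G]\ge-K^{-39}-K^{-35},$$
and both tests pass.

*Step 2: the selected pair is good.* The selected pair satisfies
$$t\le(1+\tau)s\le(1+\gamma)s,\qquad\mathbb P(x\in G)\ge\frac1{4K^2},\qquad\mathbb E[\pi\mathbf 1_G]\ge-2\tau .$$
Assumptions 3 and 4 give $\pi\le\tau-\min(\Delta^2,1)/K$ everywhere. Therefore $\mathbb E[\min(\Delta^2,1)\mathbf 1_G]\le3K\tau$.

By Lemma A.1(c), $\mathbb P(|\Delta|<K^{-4}\|\Delta\|)\le4K^{-3}\le1/(8K^2)$. Thus $|\Delta|\ge K^{-4}\|\Delta\|$ on a part of $G$ of probability at least $1/(8K^2)$, and
$$\min(K^{-8}\|\Delta\|^2,1)\le24K^3\tau\le K^{-28}.$$
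This shows that $\|\Delta\|\le K^{-10}$.

Suppose that $\mathbb P(|\varepsilon|\le t/s)<\frac12-\frac\gamma{10}$. Then $\pi\le-\gamma/10+|\Delta|$ everywhere, so $-2\tau\le-1/(40K^3)+K^{-9}$, which is false. The pair is therefore $K^{-10}$-good.

*Step 3: the pilot box.* Lemma A.5 gives $\operatorname{vol}(G\triangle R^*)\le K^{-6}$. So Lemma A.6 applies to $W_j$, with $V=\operatorname{vol}(G)$. Note that $\Psi_j(J)=\int_J(\bar\mu-\alpha V)$. This is at least $\alpha V/M$ if $J\subseteq I_j$, and at most $-\alpha V/M$ if $J\cap I_j$ has length zero. Since $\alpha V/M\ge1/(16K^3M)>\xi$, the estimates for these intervals have the correct signs. Only grid intervals cut by $a_j$ or $b_j$ remain, which proves the claim. ∎

**Proof of Theorem 4.3.** Compare the algorithm with a version in which every batch average with error above $\xi$ is replaced by the true expectation. By Hoeffding's inequality and a union bound over the $Q$ queries, the two runs agree with probability at least $1-\delta/4$. The conclusion of Lemma 4.2 therefore holds with probability at least $1-\delta/2$. Condition on such an outcome of Phases 1 and 2.

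The Poisson count exceeds $n/2$ with probability at most $e^{-n/12}\le\delta/4$. At this cost, we may treat the observations in Phase 3 as a Poisson process.

We have $c_j\in I_j$ and $\operatorname{vol}(B_{-j}\triangle R^*_{-j})\le2d/M\le K^{-6}$. Hence $V_j\ge\operatorname{vol}(R^*_{-j})/2$, and Lemma A.6 applies with $W=\mathbf 1_{B_{-j}}$.

Put $\lambda=\gamma/12$ and $\Lambda_j=nc_f\gamma^2V_j/768$. The exponential formula for Poisson processes, together with $e^u-1\le u+u^2$ for $|u|\le1$, gives
$$\log\mathbb Ee^{\pm\lambda S_j(J)}\le\frac n4\int_J\big(\pm\lambda(\bar\mu-\alpha V_j)+\lambda^2\bar f\big).$$
Off $I_j$, with the plus sign, the integrand is at most $-\lambda\alpha V_j=-c_f\gamma^2V_j/96$. On $I_j$, with the minus sign, it is at most $\lambda(\alpha V_j-\gamma\bar f/4)\le-c_f\gamma^2V_j/192$. In both cases the right side is at most $-\Lambda_j|J|$.

Since $S_j$ has independent increments, the processes
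$$\exp\big(\lambda S_j((b_j,b_j+u])+\Lambda_ju\big)\qquad\text{and}\qquad\exp\big(-\lambda S_j((b_j-u,b_j])+\Lambda_ju\big)$$
are nonnegative supermartingales starting at $1$, for $0\le u\le1-b_j$ and $0\le u\le b_j-c_j$ respectively.

By definition, $S_j([c_j,\hat b_j])\ge S_j([c_j,b_j])$. If $|\hat b_j-b_j|>\varrho_j$, one of the two processes therefore reaches $e^{\Lambda_j\varrho_j}=16d/\delta$. By Ville's maximal inequality, each does so with probability at most $\delta/(16d)$. The same argument applies to $\hat a_j$. Outside a further event of probability $\delta/4$, all endpoints are within their margins $\varrho_j$, and so $\check R\subseteq R^*\subseteq\hat R$.

On this event, the $j$th sides of $\check R$ and $\hat R$ differ in length from $I_j$ by at most $4\varrho_j$. Since $V_j|I_j|\ge\operatorname{vol}(R^*)/2$,
$$\frac{4\varrho_j}{|I_j|}\le u_0:=\frac{6144\log(16d/\delta)}{nc_f\gamma^2\operatorname{vol}(R^*)}.$$
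For $n\ge N$ we have $du_0\le1$. Therefore
$$\operatorname{vol}(\hat R\setminus\check R)\le\big((1+u_0)^d-(1-u_0)^d\big)\operatorname{vol}(R^*)\le3du_0\operatorname{vol}(R^*),$$
which is the stated bound. The runtime was computed in Section 3. ∎

**Lemma A.7.** *Suppose that $y\mid x\sim\mathcal N(\ell^*(x),\sigma^2)$ on $R^*$, and that elsewhere $y\mid x$ is Gaussian with standard deviation at least $\sigma/(1-4\gamma)$. Then Assumptions 3 and 4 hold.*

*Proof.* Let $\varepsilon\sim\mathcal N(0,\sigma_1^2)$, where $\sigma_1=1.4826\ldots$ makes the median of $|\varepsilon|$ equal to $1$, and put $s=\sigma/\sigma_1$. The density $\varphi$ of $\varepsilon$ has $\varphi(0)<0.27$, $\varphi(1)>0.21$ and $\varphi(2)>0.1$.

The tail condition is immediate for $u\le2$. For $u\ge2$ it follows from $e^{-u^2/(2\sigma_1^2)}\le1/u$. Next,
$$-\frac{d}{du}\mathbb P(|\varepsilon+u|\le1)=\varphi(1+u)\big(e^{2u/\sigma_1^2}-1\big).$$
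This is nonnegative for $u\ge0$ and at least $0.09u$ on $[0,1]$. Integrating gives the remaining part of Assumption 3.

A Gaussian gives an interval of fixed length the most mass when the interval is centered at its mean. The probability in Assumption 4 is therefore at most
$$\mathbb P\big(|\varepsilon|\le(1+\gamma)(1-4\gamma)\big)\le\tfrac12-6\gamma\varphi(1)\le\tfrac12-\gamma .\qquad∎$$

**Proof of Corollary 4.4.** Let $m=\lceil\log\min(A_n,n)\rceil$, and map $[-m,m]^d$ affinely onto the unit cube. Run CalGroup with
$$C_f=m^{d+1},\qquad c_f=1,\qquad v=m^{-d-1},\qquad\gamma=\delta=1/m,\qquad L=m .$$
The map multiplies densities by $(2m)^d$ and divides volumes by the same factor. It also gives $\|\ell^*\|=O(m)$. Together with Lemma A.7, this shows that Assumptions 1–5 hold for all large $n$.

Moreover, $N=m^{O(d^2)}=o(n)$, so Theorem 4.3 applies. In the original coordinates, the volume error is $O(m^{d+2}\log m/n)=o(A_n/n)$. ∎

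**Proof of Theorem 4.5.** Suppose that some estimator achieves the stated event with probability at least $1-\delta$ in every model. Put
$$\lambda=d/\delta\ge1000,\qquad w=\frac{\log\lambda}{2500\,nc_f\gamma^2},$$
so that $dw\le1/4$.

Let $f=c_f$ outside $[0,1-w]^d$, and let $f$ be constant on $[0,1-w]^d$. This constant lies in $[1,4/3]$. For $S\subseteq[d]$, let $R_S$ have side $[0,1]$ for $j\in S$ and $[0,1-w]$ otherwise. The response has law $P_0=\mathcal N(0,\sigma_1^2)$ on $R_S$ and $P_1=\mathcal N(0,r^2\sigma_1^2)$ elsewhere, where $r=1/(1-4\gamma)$. By Lemma A.7, these models satisfy the assumptions. Since $r^2-1\le10\gamma$,
$$\chi^2(P_1\|P_0)=\big(1-(r^2-1)^2\big)^{-1/2}-1\le100\gamma^2 .$$

Draw $S$ uniformly. Let $T_j$ be the set of points whose only coordinate above $1-w$ is the $j$th. Its volume lies in $[3w/4,w]$. It is contained in $R_S$ if $j\in S$, and is disjoint from $R_S$ otherwise. Define
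$$\Lambda_j=\prod_{i:\,x_i\in T_j}\frac{dP_0}{dP_1}(y_i).$$

Let $E$ be the event that no observation has two coordinates above $1-w$. The lower bound on $n$ gives $\mathbb P(E^c)\le nc_fd^2w^2\le1/50$. On $E$, the likelihood is proportional to $\prod_{j\in S}\Lambda_j$. Given such data, the events $\{j\in S\}$ are therefore independent, with probabilities $\Lambda_j/(1+\Lambda_j)$.

Call $j$ *plausible* if $\Lambda_j\ge\lambda^{-1/4}$. We have
$$\mathbb E[\Lambda_j^{-1}\mid j\notin S]\le\exp(100nc_fw\gamma^2)=\lambda^{1/25}.$$
By Markov's inequality, given $j\notin S$, the index $j$ is plausible with probability at least $1-\lambda^{-0.21}\ge3/4$. The number of plausible indices outside $S$ thus has mean at least $3d/8$. As it is at most $d$, it is at least $d/4$ with probability at least $1/6$.

Let $\hat S=\{j:\operatorname{vol}(T_j\setminus\hat R)=0\}$. When the estimator succeeds, $S\subseteq\hat S$ and the excess volume is below $3dw/32$, so $|\hat S\setminus S|\le d/8$. Let $E'$ be the event that $E$ holds and at least $d/8$ plausible indices lie outside $\hat S$. Then
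$$\mathbb P(E')\ge\tfrac16-\delta-\tfrac1{50}\ge\tfrac18 .$$

The event $E'$ is determined by the data and the estimator's randomness. Each plausible index belongs to $S$ with posterior probability at least $\lambda^{-1/4}/2$. On $E'$, the posterior probability that $S\not\subseteq\hat S$ is therefore at least
$$1-\exp(-d\lambda^{-1/4}/16)=1-\exp(-\delta\lambda^{3/4}/16)\ge1-e^{-11\delta}\ge10\delta .$$
The average failure probability is at least $10\delta/8>\delta$, a contradiction. ∎

**Proof of Theorem 4.6.** For a $k$-subset $S\subseteq[d]$, let $R_S=\{x:x_j\le\frac12\text{ for all }j\in S\}$. Put $\chi_T(x)=\prod_{j\in T}\operatorname{sign}(\frac12-x_j)$, with $\operatorname{sign}(0)=1$. Let $\psi_S$ be the average of $\chi_T$ over all $T\subseteq S$ with $|T|\ge k/4$.

On $R_S$ we have $\psi_S=1$. Off $R_S$, the sum of $\chi_T$ over *all* $T\subseteq S$ vanishes. By Cantelli's inequality, the omitted sets form a fraction at most $4/(k+4)\le1/3$ of all subsets. Hence $|\psi_S|\le1/2$ off $R_S$.

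Take $x$ uniform and $\varepsilon$ as in Lemma A.7. Let $y=\varepsilon$ with probability $(1+\psi_S(x))/2$, and $y=10\varepsilon$ otherwise. Off $R_S$, an interval of length $2(1+\gamma)$ has conditional probability at most $\frac34(0.525)+\frac14(0.11)<\frac12-\gamma$. So Assumptions 1–5 hold with $R^*=R_S$, $\ell^*=0$ and $s=1$.

Define a reference law by replacing $\psi_S$ with $0$. Let $\phi$ be a query, averaged over its auxiliary variables. Its expectations under the two laws differ by $\langle\Phi,\psi_S\rangle$, where
$$\Phi(x)=\tfrac12\mathbb E[\phi(x,\varepsilon)-\phi(x,10\varepsilon)],\qquad\|\Phi\|\le1 .$$

Draw $S$ uniformly, and then draw $T$ uniformly among the subsets used in $\psi_S$. Given its size, $T$ is a uniform subset of $[d]$. Each particular $T$ thus has probability at most $1/m$, where $m=\binom d{\lceil k/4\rceil}$. Jensen's and Bessel's inequalities give
$$\mathbb E_S\langle\Phi,\psi_S\rangle^2\le\mathbb E_T\langle\Phi,\chi_T\rangle^2\le1/m .$$

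Let the oracle return the reference expectation whenever that is a valid answer, and fix the algorithm's randomness. By Markov's inequality, for all but a fraction $q/(\xi'^2m)$ of the sets $S$, the algorithm sees only reference answers and returns one fixed set. Distinct boxes $R_S$ have symmetric difference of volume at least $v$, so this output is correct for at most one $S$. Averaging over the algorithm's randomness gives
$$\frac23\le\frac q{\xi'^2m}+\binom dk^{-1},$$
and hence $q/\xi'^2\ge m/2$. ∎
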